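\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{A nearest-point proof of second-order optimality conditions for directional optimality of a set-constrained optimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short and self-contained proof of the second-order optimality conditions of Ouyang, Ye and Zhang for a smooth problem with a constraint $g(x)\in K$, where $K$ is an arbitrary closed set. One argument treats both the outer second-order tangent set and the asymptotic second-order tangent cone. The directional multipliers are found by projecting multiples of the negative gradient of the objective onto these approximations of the feasible set. The proof uses Taylor's formula, compactness and the minimization of a quadratic function. It needs no variational principle and no calculus of normal cones or subdifferentials.

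\vskip 10pt
\noindent{\bf Key words.}\quad second-order optimality condition, directional metric subregularity, asymptotic second-order tangent cone, lower generalized support function, nearest point, quadratic penalty
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{op}
\min f(x)\quad{\rm s.t.}\quad g(x)\in K,
\end{equation}
with twice continuously differentiable data $f:\R^n\to\R$, $g:\R^n\to\R^m$ and a closed set $K\subseteq\R^m$. Its feasible set is $C:=g^{-1}(K)$ and its Lagrangian is $L(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle$. Since $K$ need not be convex, the model covers complementarity constraints as well as nonlinear and conic programs.

For convex $K$, the classical second-order conditions measure the curvature of $K$ by support functions of convex subsets of the second-order tangent set $T^2_K$; see Bonnans and Shapiro \cite{BS}. For general $K$, Gfrerer, Ye and Zhou \cite[Theorem 2]{GYZ} obtained a necessary condition in terms of a lower generalized support function $\hat\sigma$, under the directional metric subregularity constraint qualification (MSCQ). These conditions say nothing when $T_K^2$ is empty. Ouyang, Ye and Zhang \cite{OYZ} addressed this by adding Penot's asymptotic second-order tangent cone $T''_K$ \cite{Pen}, and they assumed optimality in one direction only. For $\bar x\in C$ and $d\in T_C(\bar x)$, put
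\[
\Theta:=\nabla g(\bar x)(T''_C(\bar x;d)),\qquad
\Omega:=\nabla g(\bar x)(T^2_C(\bar x;d))+\nabla^2g(\bar x)(d,d).
\]
Their main necessary condition \cite[Theorem 4.7]{OYZ} reads as follows. Suppose that $\bar x$ is locally optimal in direction $d$, that $\nabla f(\bar x)d=0$, and that MSCQ holds at $\bar x$ in direction $d$. Then:
\begin{enumerate}[(i)]
\item some Mordukhovich (M-) multiplier $\lambda$ in direction $d$ satisfies
\[
\hat\sigma_{T''_K(g(\bar x);\nabla g(\bar x)d),A}(\lambda)\le0\qquad\forall A\supseteq\Theta;
\]
\item when $T^2_K(g(\bar x);\nabla g(\bar x)d)$ is nonempty, some M-multiplier $\lambda$ in direction $d$ satisfies
\[
\nabla^2_{xx}L(\bar x,\lambda)(d,d)-\hat\sigma_{T^2_K(g(\bar x);\nabla g(\bar x)d),B}(\lambda)\ge0\qquad\forall B\supseteq\Omega.
\]
\end{enumerate}

The proof in \cite{OYZ} first carries optimality and subregularity over to each of the two second-order objects. It then applies four results of variational analysis. These are Ekeland's principle, the subdifferential sum rule, a chain rule with bounded multipliers for normals to a subregular system \cite[Theorem 3]{GY}, and the approximation of normals under set convergence \cite[Exercise 6.18]{RW}. The last one shows that every normal to $T^2_K$ or $T''_K$ is a directional normal to $K$. Later work quotes these conditions from \cite{OYZ} or \cite{GYZ} (see \cite[Lemma 3.7]{MOYZ} and \cite[Proposition 2.14]{BGYZZ}), and we know of no other proof of the statement above.

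Our aim is to dispense with all four results. We never estimate the normal cones of the second-order objects. It is enough to know that each point has \emph{some} nearest point in $T^2_K$, or in $T''_K$, whose residual is a directional normal to $K$, and this follows directly from compactness (Lemma \ref{near}). A least-squares argument then splits any $z\in\R^n$ as
\begin{equation}\label{split0}
z=w+\nabla g(\bar x)^T\lambda,
\end{equation}
where $w$ is a nearest point to $z$ in $T^2_C$, or in $T''_C$, and $\lambda$ lies in all the required normal cones (Proposition \ref{dec}). Assertion (i) is \eqref{split0} for $z=-\nabla f(\bar x)$. Assertion (ii) is \eqref{split0} for $z=-k\nabla f(\bar x)$ with $k\to\infty$.

Our contributions are the following.
\begin{itemize}
\item We prove (i) and (ii) from the definitions, under the original hypotheses. The same proof gives the finer information on the multipliers in \cite[Theorem 4.4 and Proposition 4.6]{OYZ}; see Theorem \ref{main}.
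\item We also give short proofs of the implicit necessary condition \cite[Theorem 4.2]{OYZ} and the sufficient condition \cite[Theorem 4.14]{OYZ}; see Theorems \ref{nec} and \ref{suf}. Thus all four theorems of \cite{OYZ} are covered. Its first-order propositions and its results on Clarke multipliers are not needed, and we do not revisit them.
\end{itemize}

The optimality conditions themselves are not new, and several of our devices have earlier sources. Joining the two second-order objects by a scalar parameter is the idea of Penot's projective tangent set \cite{Pen}. The distance formula in Lemma \ref{near} is a case of \cite[Exercise 4.8]{RW} and \cite[Lemma 2]{GYZ}, and projection onto approximating sets also underlies \cite[Exercise 6.18]{RW}. Proposition \ref{eb} and its Taylor argument come from \cite[Proposition 5]{GYZ} and \cite[Proposition 2.7]{OYZ}. Producing multipliers by a quadratic penalty is a classical method, used by McShane \cite{McS} and in Mordukhovich's metric approximations \cite{Mor}; for its combination with error bound conditions see, e.g., \cite{KK,Moh}. The projection of $-k\nabla f(\bar x)$ is a Tikhonov regularization. What we add is the route through Lemma \ref{near}(ii) and \eqref{split0}. No cited result is used in the proofs.

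The paper is arranged as follows. Section 2 fixes the notation and establishes \eqref{split0}. Section 3 treats the primal conditions, which involve only the set $C$. Section 4 derives the optimality conditions for problem \eqref{op}.

\section{Notations and Preliminary Results}

All norms are Euclidean. For $S\subseteq\R^p$ we write $\dist(z,S):=\inf_{u\in S}\|z-u\|$ and $\sigma_S(\lambda):=\sup_{u\in S}\langle\lambda,u\rangle$, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. The symbol $\nabla g(x)$ stands for the Jacobian, and $\nabla^2g(x)(d,d)$ for the vector with components $d^T\nabla^2g_i(x)d$. We identify $\nabla f(x)$ with the gradient vector when convenient.

\subsection{Tangent and Normal Cones}

Let $S\subseteq\R^p$ be closed and $y\in S$. The tangent cone, the Fr\'echet normal cone, the limiting normal cone and the limiting normal cone in direction $v$ \cite{Gfr,GM} are
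\begin{align*}
T_S(y)&:=\{v\mid\exists\,t_k\downarrow0,\ v_k\to v\text{ with }y+t_kv_k\in S\},\\
\hat N_S(y)&:=\{\lambda\mid\langle\lambda,y'-y\rangle\le o(\|y'-y\|)\text{ for }y'\in S\},\\
N_S(y)&:=\{\lambda\mid\exists\,y_k\to y,\ \lambda_k\to\lambda\text{ with }\lambda_k\in\hat N_S(y_k)\},\\
N_S(y;v)&:=\{\lambda\mid\exists\,t_k\downarrow0,\ v_k\to v,\ \lambda_k\to\lambda\text{ with }\lambda_k\in\hat N_S(y+t_kv_k)\}.
\end{align*}
Normal cones at points outside $S$ are empty. All four sets are closed and invariant under multiplication by positive numbers. The only source of normals in this paper is the implication
\begin{equation}\label{prox}
u\text{ is a nearest point to }z\text{ in }S\quad\Longrightarrow\quad z-u\in\hat N_S(u).
\end{equation}
It holds because $\|z-u\|^2\le\|z-u'\|^2$ means $2\langle z-u,u'-u\rangle\le\|u'-u\|^2$.

For $v\in T_S(y)$, the outer second-order tangent set and the asymptotic second-order tangent cone \cite{BS,Pen} are
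\begin{align*}
T^2_S(y;v):=\{u\mid{}&\exists\,t_k\downarrow0,\ u_k\to u\text{ with }y+t_kv+\tfrac12t_k^2u_k\in S\},\\
T''_S(y;v):=\{u\mid{}&\exists\,t_k\downarrow0,\ r_k\downarrow0,\ u_k\to u\text{ with }t_k/r_k\to0\\
&\text{and }y+t_kv+\tfrac12t_kr_ku_k\in S\}.
\end{align*}
We describe both by one formula.

\begin{definition}
Let $\theta\in\{0,1\}$. A $\theta$-scale is a sequence of pairs $(t_k,s_k)$ of positive numbers with
\[
t_k\to0,\qquad s_k/t_k\to0,\qquad t_k^2/(2s_k)\to\theta.
\]
We denote by $\mathcal T^\theta_S(y;v)$ the set of all $u$ for which there are a $\theta$-scale $(t_k,s_k)$ and $u_k\to u$ with $y+t_kv+s_ku_k\in S$.
\end{definition}

Replacing $u_k$ by $2s_ku_k/t_k^2$ when $\theta=1$, and putting $r_k=2s_k/t_k$ when $\theta=0$, we see that
\[
\mathcal T^1_S(y;v)=T^2_S(y;v),\qquad\mathcal T^0_S(y;v)=T''_S(y;v).
\]
Both sets are closed, by a diagonal argument. Moreover $0\in\mathcal T^0_S(y;v)$. Indeed, if $y+t_kv_k\in S$ with $t_k\downarrow0$ and $v_k\to v$, take $s_k:=t_k(t_k+\|v_k-v\|)^{1/2}$ and $u_k:=t_k(v_k-v)/s_k\to0$.

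The next lemma will be applied to $C$ to produce tangents, and to $K$ to produce normals.

\begin{lemma}\label{near}
Let $S\subseteq\R^p$ be closed, $y\in S$, $v\in T_S(y)$, $T:=\mathcal T^\theta_S(y;v)$ and $z\in\R^p$. Given a $\theta$-scale, set
\[
r:=\liminf_{k\to\infty}\frac{\dist(y+t_kv+s_kz,S)}{s_k}.
\]
\begin{enumerate}[{\rm(i)}]
\item If $r<\infty$, then there is $u\in T$ with $\|z-u\|=r$ and $z-u\in N_S(y;v)$.
\item If $T\ne\emptyset$, then $r=\dist(z,T)$ for some $\theta$-scale, and $z$ has a nearest point $u$ in $T$ with $z-u\in\hat N_T(u)\cap N_S(y;v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose a nearest point to $y+t_kv+s_kz$ in $S$ and write it as $y+t_kv+s_ku_k$. Then $\liminf_k\|z-u_k\|=r$, so a subsequence of $u_k$ converges to some $u\in T$ with $\|z-u\|=r$. By \eqref{prox},
\[
z-u_k\in\hat N_S\big(y+t_k(v+(s_k/t_k)u_k)\big).
\]
Since $s_k/t_k\to0$, this gives $z-u\in N_S(y;v)$.

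(ii) Let $u'$ be any nearest point to $z$ in $T$. Take a $\theta$-scale and $u'_k\to u'$ with $y+t_kv+s_ku'_k\in S$. For this scale, $r\le\lim_k\|z-u_k'\|=\dist(z,T)$. Hence the point $u$ from (i) is a nearest point to $z$ in $T$, and $r=\dist(z,T)$. Finally, $z-u\in\hat N_T(u)$ by \eqref{prox}.
\end{proof}

\subsection{Second-Order Tangents to the Feasible Set under Directional MSCQ}

For the rest of the paper, let $\bar x\in C$ and $d\in T_C(\bar x)$, so that $\nabla g(\bar x)d\in T_K(g(\bar x))$. The directional neighborhoods of $d$ are the sets
\[
V_{\rho,\delta}(d):=\big\{w\mid\|w\|\le\delta,\ \big\|\,\|d\|w-\|w\|d\,\big\|\le\rho\|w\|\|d\|\big\},\qquad\rho,\delta>0.
\]
MSCQ holds at $\bar x$ in direction $d$ with constant $\kappa>0$ if, for some $\rho,\delta>0$,
\begin{equation}\label{mscq}
\dist(x,C)\le\kappa\dist(g(x),K)\qquad\forall x\in\bar x+V_{\rho,\delta}(d).
\end{equation}
The case $d=0$ is allowed. For $\theta\in\{0,1\}$ we abbreviate
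\begin{align*}
C_\theta&:=\mathcal T^\theta_C(\bar x;d),& f_\theta(w)&:=\nabla f(\bar x)w+\theta\nabla^2f(\bar x)(d,d),\\
K_\theta&:=\mathcal T^\theta_K(g(\bar x);\nabla g(\bar x)d),& g_\theta(w)&:=\nabla g(\bar x)w+\theta\nabla^2g(\bar x)(d,d),
\end{align*}
and $N:=N_K(g(\bar x);\nabla g(\bar x)d)$. Thus $\Theta=g_0(C_0)$ and $\Omega=g_1(C_1)$.

Consider a $\theta$-scale, a sequence $w_k\to w$, and $x_k:=\bar x+t_kd+s_kw_k$. Since $(x_k-\bar x)/t_k\to d$, each set $\bar x+V_{\rho,\delta}(d)$ contains $x_k$ for all large $k$. Since $\frac12t_k^2=\theta s_k+o(s_k)$, Taylor's formula gives
\begin{equation}\label{taylor}
\begin{aligned}
f(x_k)&=f(\bar x)+t_k\nabla f(\bar x)d+s_kf_\theta(w)+o(s_k),\\
g(x_k)&=g(\bar x)+t_k\nabla g(\bar x)d+s_kg_\theta(w)+o(s_k).
\end{aligned}
\end{equation}
In particular,
\begin{equation}\label{incl}
g_\theta(C_\theta)\subseteq K_\theta.
\end{equation}

\begin{proposition}\label{eb}
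Suppose that \eqref{mscq} holds and $K_\theta\ne\emptyset$. Then $C_\theta\ne\emptyset$ and
\begin{equation}\label{bound}
\dist(w,C_\theta)\le\kappa\dist(g_\theta(w),K_\theta)\qquad\forall w\in\R^n.
\end{equation}
\end{proposition}

\begin{proof}
Take the $\theta$-scale that Lemma \ref{near}(ii) provides for the set $K$ and the point $g_\theta(w)$, and let $x_k:=\bar x+t_kd+s_kw$. By \eqref{mscq} and \eqref{taylor},
\[
\liminf_{k\to\infty}\frac{\dist(x_k,C)}{s_k}\le\kappa\liminf_{k\to\infty}\frac{\dist(g(x_k),K)}{s_k}=\kappa\dist(g_\theta(w),K_\theta).
\]
Now apply Lemma \ref{near}(i) to the set $C$ and the point $w$.
\end{proof}

We can now prove the splitting \eqref{split0}. The objective function plays no role in it.

\begin{proposition}[Nearest-Point Splitting]\label{dec}
Suppose that \eqref{mscq} holds and $K_\theta\ne\emptyset$. For every $z\in\R^n$ there are a nearest point $w$ to $z$ in $C_\theta$ and a vector $\lambda$ such that
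\[
z=w+\nabla g(\bar x)^T\lambda,\qquad\lambda\in N_{K_\theta}(g_\theta(w))\cap N,\qquad\|\lambda\|\le2\kappa\|z-w\|.
\]
\end{proposition}

\begin{proof}
For each integer $j>\kappa^2$, let $w_j$ minimize over $\R^n$ the continuous coercive function
\[
P_j(w):=\|w-z\|^2+j\dist(g_\theta(w),K_\theta)^2.
\]
By Lemma \ref{near}(ii), $g_\theta(w_j)$ has a nearest point $u_j$ in $K_\theta$ with
\begin{equation}\label{lamj}
\lambda_j:=j(g_\theta(w_j)-u_j)\in\hat N_{K_\theta}(u_j)\cap N.
\end{equation}
The quadratic function $w\mapsto\|w-z\|^2+j\|g_\theta(w)-u_j\|^2$ majorizes $P_j$ and agrees with it at $w_j$. Its gradient therefore vanishes at $w_j$, that is,
\begin{equation}\label{statj}
z=w_j+\nabla g(\bar x)^T\lambda_j.
\end{equation}

Put $D:=\dist(z,C_\theta)<\infty$, $a_j:=\|w_j-z\|$ and $e_j:=\|g_\theta(w_j)-u_j\|$. By \eqref{incl}, $P_j(w)=\|w-z\|^2$ on $C_\theta$. By \eqref{bound}, $\dist(w_j,C_\theta)\le\kappa e_j$. Hence
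\begin{equation}\label{sand}
a_j^2+je_j^2\le D^2\le(a_j+\kappa e_j)^2.
\end{equation}
The first inequality gives $a_j\le D$ and $e_j\to0$. Comparing the outer terms gives $(j-\kappa^2)e_j\le2\kappa a_j$, so $\limsup_j\|\lambda_j\|=\limsup_j je_j\le2\kappa D$.

Pass to a subsequence with $(w_j,\lambda_j)\to(w,\lambda)$. Since $e_j\to0$, we have $w\in C_\theta$ and $u_j\to g_\theta(w)$. Since $a_j\le D$, the point $w$ is a nearest point to $z$ in $C_\theta$. Taking limits in \eqref{lamj} and \eqref{statj} finishes the proof.
\end{proof}

\begin{remark}\rm
The size of the constant is irrelevant below, but a suitable subsequence removes the factor $2$. Let $m_j:=P_j(w_j)\le D^2$. Then $e_i^2\le m_i-m_{i-1}$, while \eqref{sand} and the Cauchy--Schwarz inequality give $D^2\le(1+\kappa^2/j)m_j$. Thus $\sum_{i>j}e_i^2\le D^2-m_j\le\kappa^2D^2/j$. As $j\sum_{i>j}i^{-2}\to1$, it follows that $\liminf_i ie_i\le\kappa D$.
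\end{remark}

\section{Optimality Conditions for the Problem with an Abstract Set Constraint}

In this section we view \eqref{op} as the minimization of $f$ over the closed set $C$, and make no use of $g$ or $K$. Following \cite{OYZ}, we call $\bar x$ a \emph{local optimal solution in direction $d$} if there are $\rho,\delta>0$ such that
\begin{equation}\label{growth}
f(x)\ge f(\bar x)+\beta\|x-\bar x\|^2\qquad\forall x\in C\cap(\bar x+V_{\rho,\delta}(d))
\end{equation}
holds with $\beta=0$. If \eqref{growth} holds for some $\beta,\rho,\delta>0$, we speak of \emph{second-order growth in direction $d$}. For $d=0$ these are the usual notions.

The two propositions below are directional forms of conditions going back to Penot \cite{Pen}. The first is \cite[Proposition 3.4]{OYZ}.

\begin{proposition}[Primal Second-Order Necessary Condition]\label{pnec}
Let $\bar x$ be a local optimal solution in direction $d$, with $\nabla f(\bar x)d=0$. Then $f_\theta\ge0$ on $C_\theta$ for $\theta=0,1$.
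\end{proposition}

\begin{proof}
For $w\in C_\theta$, take a $\theta$-scale and $w_k\to w$ with $x_k:=\bar x+t_kd+s_kw_k\in C$. By \eqref{taylor}, $0\le f(x_k)-f(\bar x)=s_kf_\theta(w)+o(s_k)$ for all large $k$.
\end{proof}

The next proof uses the dichotomy of Jim\'enez and Novo \cite[Lemma 3.4]{JN}, which we read off from an orthogonal decomposition.

\begin{proposition}[Primal Second-Order Sufficient Condition]\label{psuf}
Let $d\ne0$ and $\nabla f(\bar x)d=0$. Suppose that $f_0>0$ on $(C_0\cap\{d\}^\perp)\setminus\{0\}$ and $f_1>0$ on $C_1\cap\{d\}^\perp$. Then second-order growth holds at $\bar x$ in direction $d$.
\end{proposition}

\begin{proof}
Otherwise there are $x_k\in C\cap(\bar x+V_{1/k,1/k}(d))$ with
\begin{equation}\label{bad}
f(x_k)-f(\bar x)<\tfrac1k\|x_k-\bar x\|^2.
\end{equation}
Then $x_k\ne\bar x$ and $(x_k-\bar x)/\|x_k-\bar x\|\to d/\|d\|$. Write $x_k=\bar x+t_kd+p_k$ with $p_k\perp d$. Then $t_k>0$ for large $k$, $t_k\to0$ and $p_k=o(t_k)$. After passing to a subsequence, one of two cases occurs.
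\begin{enumerate}[(a)]
\item The ratios $\|p_k\|/t_k^2$ are bounded. Put $\theta:=1$ and $s_k:=t_k^2/2$.
\item The ratios $\|p_k\|/t_k^2$ are positive and tend to $\infty$. Put $\theta:=0$ and $s_k:=\|p_k\|$.
\end{enumerate}
In both cases $(t_k,s_k)$ is a $\theta$-scale, and a subsequence of $p_k/s_k$ converges to some $w\in C_\theta\cap\{d\}^\perp$, with $\|w\|=1$ if $\theta=0$. Since $\|x_k-\bar x\|^2=O(t_k^2)=O(s_k)$, relations \eqref{taylor} and \eqref{bad} give $f_\theta(w)\le0$, contrary to the hypothesis.
\end{proof}

\section{Optimality Conditions for Problem (\ref{op})}

We pass from primal to dual conditions by the identity
\begin{equation}\label{id}
\langle\lambda,g_\theta(w)\rangle=\theta\nabla^2_{xx}L(\bar x,\lambda)(d,d)-f_\theta(w)+\langle\nabla_xL(\bar x,\lambda),w\rangle,
\end{equation}
which holds for all $\lambda$ and $w$ by the definitions of $f_\theta$, $g_\theta$ and $L$. Set $\alpha:=\inf_{w\in C_1}f_1(w)$. We begin with \cite[Theorem 4.2]{OYZ}, where our argument is the original one.

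\begin{theorem}[Second-Order Necessary Optimality Condition]\label{nec}
Let $\bar x$ be a local optimal solution of \eqref{op} in direction $d\in T_C(\bar x)$, with $\nabla f(\bar x)d=0$. Every $\lambda$ with $\nabla_xL(\bar x,\lambda)=0$ satisfies
\[
\sigma_\Theta(\lambda)=0\qquad\text{and}\qquad\nabla^2_{xx}L(\bar x,\lambda)(d,d)-\sigma_\Omega(\lambda)=\alpha\ge0.
\]
\end{theorem}

\begin{proof}
Take the supremum over $w\in C_\theta$ in \eqref{id}, and use Proposition \ref{pnec} together with $0\in C_0$.
\end{proof}

The set of M-multipliers in direction $d$ is
\[
\Lambda(\bar x;d):=\{\lambda\in N_K(g(\bar x);\nabla g(\bar x)d)\mid\nabla_xL(\bar x,\lambda)=0\}.
\]

\begin{definition}[\cite{GYZ}]
For a nonempty closed set $S\subseteq\R^m$ and any $A\subseteq\R^m$, the lower generalized support function is
\[
\hat\sigma_{S,A}(\lambda):=\liminf_{\lambda'\to\lambda}\ \inf\{\langle\lambda',u\rangle\mid u\in A,\ \lambda'\in N_S(u)\},
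\]
where, as usual, $\lambda'=\lambda$ is admitted in the lower limit. We write $\hat\sigma_S:=\hat\sigma_{S,\R^m}$, so that $\hat\sigma_S\le\hat\sigma_{S,A}$.
\end{definition}

We come to the main theorem, which comprises \cite[Theorem 4.4, Proposition 4.6 and Theorem 4.7]{OYZ}. Recall that $K_0=T''_K(g(\bar x);\nabla g(\bar x)d)$ and $K_1=T^2_K(g(\bar x);\nabla g(\bar x)d)$.

\begin{theorem}[Second-Order Necessary Condition with M-Multipliers]\label{main}
Let $\bar x$ be a local optimal solution of \eqref{op} in direction $d\in T_C(\bar x)$, with $\nabla f(\bar x)d=0$, and let MSCQ hold at $\bar x$ in direction $d$.
\begin{enumerate}[{\rm(i)}]
\item There is $\lambda\in\Lambda(\bar x;d)\cap N_{K_0}(0)$ such that, for every $A\supseteq\Theta$,
\[
\hat\sigma_{K_0}(\lambda)\le\hat\sigma_{K_0,A}(\lambda)\le\sigma_\Theta(\lambda)=0.
\]
\item If $K_1\ne\emptyset$, there is $\lambda\in\Lambda(\bar x;d)$ such that, for every $B\supseteq\Omega$,
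\[
\hat\sigma_{K_1}(\lambda)\le\hat\sigma_{K_1,B}(\lambda)\le\sigma_\Omega(\lambda)\le\nabla^2_{xx}L(\bar x,\lambda)(d,d).
\]
Moreover, there are $w_k\in T^2_C(\bar x;d)$ and $\lambda_k\in N_{K_1}(g_1(w_k))$ with
\begin{equation}\label{seq}
\lambda_k\to\lambda,\qquad f_1(w_k)\to\alpha,\qquad\langle\nabla_xL(\bar x,\lambda_k),w_k\rangle\to0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The sets $C_0$ and $K_0$ contain $0$. By Proposition \ref{pnec},
\[
\|w+\nabla f(\bar x)\|^2\ge\|w\|^2+\|\nabla f(\bar x)\|^2\qquad\forall w\in C_0,
\]
so $0$ is the only nearest point to $-\nabla f(\bar x)$ in $C_0$. Proposition \ref{dec} with $z=-\nabla f(\bar x)$ therefore gives $\lambda\in N_{K_0}(0)\cap N$ with $\nabla_xL(\bar x,\lambda)=0$. Since $0\in\Theta\subseteq A$, we have $\hat\sigma_{K_0,A}(\lambda)\le\langle\lambda,0\rangle=0$, and $\sigma_\Theta(\lambda)=0$ by Theorem \ref{nec}.

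(ii) By Propositions \ref{eb} and \ref{pnec}, $0\le\alpha<\infty$. For $k=1,2,\dots$, apply Proposition \ref{dec} with $z=-k\nabla f(\bar x)$ and divide by $k$. This gives a nearest point $w_k$ to $-k\nabla f(\bar x)$ in $C_1$ and $\lambda_k\in N_{K_1}(g_1(w_k))\cap N$ with
\begin{equation}\label{lamk}
\nabla_xL(\bar x,\lambda_k)=-w_k/k,\qquad\|\lambda_k\|\le2\kappa\|\nabla f(\bar x)+w_k/k\|.
\end{equation}
Expanding $\|w_k+k\nabla f(\bar x)\|^2\le\|w+k\nabla f(\bar x)\|^2$, we get
\[
f_1(w_k)+\frac{\|w_k\|^2}{2k}\le f_1(w)+\frac{\|w\|^2}{2k}\qquad\forall w\in C_1.
\]
So the upper limit of the left-hand side is at most $\alpha$. Since $f_1(w_k)\ge\alpha$, it follows that $f_1(w_k)\to\alpha$ and $\|w_k\|^2/k\to0$; in particular $w_k/k\to0$. By \eqref{lamk}, a subsequence of $\lambda_k$ converges to some $\lambda\in\Lambda(\bar x;d)$, and \eqref{seq} holds along it. As $g_1(w_k)\in\Omega\subseteq B$, relations \eqref{id} and \eqref{seq} yield
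\[
\hat\sigma_{K_1,B}(\lambda)\le\lim_{k}\langle\lambda_k,g_1(w_k)\rangle=\nabla^2_{xx}L(\bar x,\lambda)(d,d)-\alpha.
\]
By Theorem \ref{nec}, the right-hand side equals $\sigma_\Omega(\lambda)$ and is at most $\nabla^2_{xx}L(\bar x,\lambda)(d,d)$.
\end{proof}

\begin{remark}\rm
Let $\bar x$ be a local minimizer, and let MSCQ hold in a critical direction $d$, that is, one with $\nabla g(\bar x)d\in T_K(g(\bar x))$ and $\nabla f(\bar x)d\le0$. Then $\dist(g(\bar x+t_kd),K)=o(t_k)$ for some $t_k\downarrow0$, and \eqref{mscq} gives $d\in T_C(\bar x)$. Minimality now forces $\nabla f(\bar x)d=0$. Thus Theorem \ref{main} applies to every such direction.
\end{remark}

The following example illustrates the construction. It also shows that the limit in $k$ cannot be avoided in part (ii).

\begin{example}\rm
Let $f(x):=x_2$ and $g(x):=x$ on $\R^3$, let $\bar x:=0$ and $d:=(1,0,0)$, and let
\[
K:=\{y\mid y_2\ge0,\ y_3\ge0,\ 4y_2y_3\ge y_1^4\}.
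\]
Then $C_1=K_1=\{u\mid u_2>0,\ u_2u_3\ge1\}$, and the infimum $\alpha=0$ is not attained. The only solution of $\nabla_xL(\bar x,\lambda)=0$ is $\lambda=(0,-1,0)$. It is normal to the convex set $K_1$ at no point, since such a point would minimize $u_2$. The proof above produces $w_k=(0,\tau_k,1/\tau_k)$, where $\tau_k>0$ solves $\tau^3(k+\tau)=1$. As $\tau_k\sim k^{-1/3}$, the normals $\lambda_k=\lambda-w_k/k$ satisfy $\lambda_k\to\lambda$ and $\langle\lambda_k,w_k\rangle\to0$.
\end{example}

We finish with the sufficient condition \cite[Theorem 4.14]{OYZ}.

\begin{theorem}[Second-Order Sufficient Optimality Condition]\label{suf}
Let $\bar x\in C$ and $d\in T_C(\bar x)\setminus\{0\}$ with $\nabla f(\bar x)d=0$. Suppose that some $\lambda$ with $\nabla_xL(\bar x,\lambda)=0$ satisfies
\begin{enumerate}[{\rm(i)}]
\item $\langle\lambda,\nabla g(\bar x)w\rangle<0$ for all nonzero $w\in T''_C(\bar x;d)\cap\{d\}^\perp$;
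\item $\nabla^2_{xx}L(\bar x,\lambda)(d,d)-\sigma_{g_1(T^2_C(\bar x;d)\cap\{d\}^\perp)}(\lambda)>0$.
\end{enumerate}
Then second-order growth holds at $\bar x$ in direction $d$.

If $\nabla f(\bar x)d\ge0$ for all $d\in T_C(\bar x)$, and such a $\lambda$ exists for each nonzero critical direction $d\in T_C(\bar x)$, then second-order growth holds on a full neighborhood of $\bar x$. In particular, $\bar x$ is then a local optimal solution of \eqref{op}.
\end{theorem}

\begin{proof}
By \eqref{id}, conditions (i) and (ii) imply the hypotheses of Proposition \ref{psuf}. This proves the first assertion.

If the second fails, there are $x_k\in C\setminus\{\bar x\}$ with $x_k\to\bar x$ that satisfy \eqref{bad}. Along a subsequence, $(x_k-\bar x)/\|x_k-\bar x\|$ converges to a unit vector $d\in T_C(\bar x)$. By \eqref{bad}, $\nabla f(\bar x)d\le0$, so $d$ is critical and $\nabla f(\bar x)d=0$. The first assertion gives \eqref{growth} for some $\beta,\rho,\delta>0$. The subsequence eventually lies in $\bar x+V_{\rho,\delta}(d)$, which contradicts \eqref{bad}.
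\end{proof}

\section{Conclusion}

We have derived the directional second-order optimality conditions of Ouyang, Ye and Zhang from elementary properties of nearest points. Directional MSCQ serves only to obtain the error bound \eqref{bound}, and the two-sided inequality \eqref{sand} turns that bound into multipliers. The conditions on the asymptotic cone and on the outer second-order tangent set then follow by applying one splitting to multiples of $-\nabla f(\bar x)$.

\end{document}
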